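# Sharp Trajectory Bounds for Stochastic Optimizers on Convex Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based generalization bounds measure the complexity of a stochastic optimizer by the Fernique–Talagrand functional of its iterates. Near a minimum, this functional has been estimated by discarding the gradient and treating the optimizer as a random walk. We ask what the gradient adds. For gradient descent with any symmetric noise law, run for $m$ steps in dimension $D$, we determine the largest expected value of the functional over all smooth convex objectives, up to universal constants. The dimension enters only through a factor $\sqrt{\log\min\{D,\log m\}}$, which multiplies only the initial distance and the largest noise increment. For a run started at the minimizer, the random walk is therefore the worst case under Gaussian noise, while under heavy-tailed noise a convex landscape can enlarge the functional by an unbounded factor. The upper bound also covers projected SGD on nonsmooth convex objectives, and gives the exact worst-case rate for validating all iterates on one held-out sample.

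## 1 Introduction

A stochastic optimizer visits many parameters, and a guarantee that holds at all of them should depend on the geometry of the set visited. Hodgkinson, Şimşekli, Khanna and Mahoney (2022) made this precise. Let $\mathcal W=\{W_0,\dots,W_m\}\subset\mathbb R^D$ be the iterates, and let $\mathcal E_n(w)$ be the difference between the empirical risk on $n$ samples and the population risk. They control the *accumulated generalization gap*
$$\max_{0\le k\le m}|\mathcal E_n(W_k)|$$
through a mutual information term and a normalized *Fernique–Talagrand* (FT) functional of $\mathcal W$.

To evaluate the functional near a local minimum, they replace the optimizer by a random walk. The resulting bound involves the lower tail exponent of the increments, which equals $D$ for nondegenerate Gaussian noise. It also carries an error of $m\sqrt{\log(m+1)}$ times the total variation distance between one step of the optimizer and one step of the walk.

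This replacement discards the gradient. In a convex basin that looks harmless, since the gradient only pulls the iterates toward the minimizer. We ask whether it is: *can a convex landscape make the trajectory more complex than the noise that drives it, and by how much?*

### 1.1 Contributions

The answer is the following formula. Its precise form, at every normalization scale, is Theorem 2.

**Theorem (Informal).** *Run $m$ steps of gradient descent in $\mathbb R^D$ from within distance $R$ of a minimizer, adding i.i.d. symmetric noise $\xi_k$ at each step. Up to universal constants, the largest expected FT functional over smooth convex objectives is*
$$\mathbb E\Big(R^2+\sum_{k\le m}\|\xi_k\|^2\Big)^{1/2}+\sqrt{\log\min\{D,\log m\}}\;\,\mathbb E\max\{R,\|\xi_1\|,\dots,\|\xi_m\|\}.$$

An arbitrary set of $m$ points in the unit ball can have FT functional $\sqrt{\min\{D,\log m\}}$, so convex dynamics gain exactly one logarithm. The argument has two parts.

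**(I) Upper bound (Theorem 1).** The trajectory stays close to a few noiseless orbits. An orbit can be complicated only while it is moving fast, and fast motion is triggered only by the initialization or by a large noise increment.

**(II) Lower bound (Theorem 2).** We build a convex objective that carries a large displacement through many orthogonal directions before dissipating it.

Corollary 1 shows that the random walk model is conservative for Gaussian noise, but not for heavy tails. Corollary 2 shows that the iterated logarithm occurs in the accumulated gap itself.

### 1.2 Related Work

**Trajectory-based bounds.** Generalization has been related to fractal and topological invariants of the iterates (Şimşekli et al., 2020; Birdal et al., 2021; Andreeva et al., 2024); see Leroux et al. (2026) for a survey. The closest results to ours are Theorem 2 and Corollary 2 of Hodgkinson et al. (2022), which are upper bounds only.

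**Lengths of descent paths.** Noiseless convex descent is self-contracted, and its length has bounds that are at least exponential in $D$ (Manselli and Pucci, 1991; Daniilidis et al., 2015; Gupta et al., 2021). For the FT functional these do not improve on the trivial $\sqrt D$. Its steps also decay like $1/k$ (Brézis and Lions, 1978; Güler, 1991), which at once gives an upper bound of order $\sqrt{\log\log m}$ without noise. With diffusive noise the length grows polynomially in $m$, and yields only the trivial $\sqrt{\log m}$.

**Stability.** Comparing a noisy run with noiseless orbits is the ODE method (Benaïm, 1999). The one-step inequalities we use for this are of the kind familiar from algorithmic stability (Hardt et al., 2016; Bassily et al., 2020).

**Failure of strong convergence.** In Hilbert space, convex descent need not converge in norm (Baillon, 1978; Güler, 1991; Hundal, 2004). Our lower bound borrows the mechanism of these examples, in which many small projections turn one coordinate into the next. We make it quantitative and trigger it by noise.

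## 2 Preliminaries

### 2.1 Background

Throughout, $K$ and $c$ are positive universal constants that may change between appearances, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. For a finite set $W\subset\mathbb R^D$ and $\rho>0$, the normalized FT functional of Hodgkinson et al. is
$$\gamma_2^\rho(W)=\inf_\mu\max_{w\in W}\frac1\rho\int_0^\rho\sqrt{\log\frac1{\mu(B_r(w))}}\,\mathrm dr,$$
where $\mu$ ranges over probability measures on $W$. As $\rho\to\infty$, $\rho\gamma_2^\rho(W)$ increases to the usual functional $\gamma_2(W)$. We write
$$\psi(x)=\sqrt{\log(1+x^2)},\qquad \kappa=\min\{D,1+\log m\},\qquad \Lambda=\sqrt{1+\log\kappa}.$$
Note that $\psi(tx)\ge t\psi(x)$ for $t\in[0,1]$.

We need three facts. First, let $N_r(W)$ be the least number of balls of radius $r$ that cover $W$. Dudley's bound (Talagrand, 2014, Chapter 2; Hodgkinson et al., 2022, Lemma 2) states that
$$\gamma_2^\rho(W)\lesssim \mathcal J(W):=\frac1\rho\int_0^\rho\sqrt{\log N_r(W)}\,\mathrm dr.\tag{1}$$

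Second, suppose $W$ has $N$ points at mutual distances at least $r$. One of the open balls of radius $r/2$ about them has $\mu$-mass at most $1/N$, so
$$\gamma_2^\rho(W)\ge\min\{1,r/(2\rho)\}\sqrt{\log N}.\tag{2}$$

Third, if a sequence in $W$ moves a distance $d$ from its start in steps of length at most $u$, where $u\ge\rho$, then
$$\gamma_2^\rho(W)\gtrsim\psi(d/u).\tag{3}$$
For $d\le4u$, apply (2) to the two ends. Otherwise, the distance from the start visits each interval $[2ju,(2j+1)u]$ with $0\le j\le d/(2u)$, and (2) applies to these visits with $r=u$.

### 2.2 Noisy convex descents

Let $h:\mathbb R^D\to[0,\infty]$ be closed and convex with $h(0)=0$. For $t_1\ge\dots\ge t_m>0$, consider the proximal maps
$$T_kz=\arg\min_w\big\{t_kh(w)+\tfrac12\|w-z\|^2\big\}.$$
They are nonexpansive and fix the origin.

**Definition 1.** Let $(\mathcal F_k)$ be a filtration, and let $a_1,\dots,a_m\ge0$ be $\mathcal F_0$-measurable. An adapted sequence $W_0,\dots,W_m$ with $\|W_0\|\le R$ is a *noisy convex descent with envelope* $(a_k)$ if the following holds. For each $k\geq1$ and each $\mathcal F_{k-1}$-measurable $z$,
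$$\|W_k-T_kz\|^2\le\|W_{k-1}-z\|^2+2\delta\,\|W_{k-1}-z\|+a_k^2\tag{4}$$
for some $\mathcal F_k$-measurable $\delta$ with $|\delta|\le a_k$ and $\mathbb E[\delta\mid\mathcal F_{k-1}]=0$.

We always condition on $\mathcal F_0$ first, so the envelope needs no moments. Appendix A.1 verifies the two main examples.

**Example 1 (Perturbed gradient descent).** Let $f$ be convex and minimized at $0$, with $(1/\eta)$-Lipschitz gradient. For i.i.d. symmetric $\xi_k$, let
$$W_k=W_{k-1}-\eta\nabla f(W_{k-1})+\xi_k.\tag{5}$$
The envelope is $a_k=\|\xi_k\|$. One may also multiply $\xi_k$ by a state-dependent matrix of norm at most one.

**Example 2 (Projected SGD).** Let $f$ be convex, possibly nonsmooth, and minimized at $0$ over a closed convex set $\Omega\ni W_0$. For nonincreasing step sizes $\eta_k$, let $W_k$ be the projection of $W_{k-1}-\eta_k\hat g_k$ onto $\Omega$. Assume $\|\hat g_k\|\le G$ and $\mathbb E[\hat g_k\mid\mathcal F_{k-1}]\in\partial f(W_{k-1})$. The envelope is $a_k=3\eta_kG$.

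## 3 Main Results

Our bounds involve the Euclidean and maximum norms of the vector $(R,a_1,\dots,a_m)$:
$$\sigma=\Big(R^2+\sum_ka_k^2\Big)^{1/2},\qquad M=\max\{R,a_1,\dots,a_m\}.$$
Define
$$\Phi(\sigma,M)=\psi\big(\min\{\sigma/\rho,m\}\big)+\Lambda\min\{1,M/\rho\}.$$

**Theorem 1.** *Every noisy convex descent satisfies $\mathbb E\gamma_2^\rho(\mathcal W)\lesssim\mathbb E\Phi(\sigma,\sigma)$ for all $\rho>0$. If its envelope is exchangeable, for instance constant or i.i.d., then*
$$\mathbb E\gamma_2^\rho(\mathcal W)\lesssim\mathbb E\Phi(\sigma,M).$$

The second bound is attained for every noise law separately.

**Theorem 2.** *Fix $D,m\ge1$, $R\ge0$, $\eta,\rho>0$, and any symmetric law for $\xi_1$ on $\mathbb R^D$. Let $\Gamma$ be the supremum of $\mathbb E\gamma_2^\rho(\mathcal W)$ for the iteration (5), over all $f$ as in Example 1 and all starting points with $\|W_0\|\le R$. Then, with $a_k=\|\xi_k\|$,*
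$$\Gamma\asymp\mathbb E\Phi(\sigma,M).$$

Multiplying by $\rho$ and letting $\rho\to\infty$ gives the informal theorem, by monotone convergence.

The formula depends only on the law of $\|\xi_1\|$, so noise along one line is as harmful as isotropic noise. It is also weakly continuous in that law, whereas laws with any prescribed lower tail exponent are weakly dense. At a fixed scale $\rho$, the lower tail exponent therefore plays no part in the worst case.

For quadratic $f$, the term containing $\Lambda$ can be dropped (Remark 1), so a quadratic approximation of the basin cannot detect it.

The upper bound also localizes. Suppose a nonconvex objective agrees with an $f$ from Example 1 on an open region, which the run leaves with probability at most $\zeta$. Driving both runs by the same noise shows that the bound holds with the extra term $\zeta\sqrt{\log(m+1)}$.

### 3.1 Light and heavy tails around a minimum

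Let $\mathcal S$ be the trajectory of (5) with $f=0$, that is, the random walk model.

**Corollary 1.** *Let $R=0$.*

1. *If $\xi_1$ is centered Gaussian with any covariance, and $s^2=\mathbb E\|\xi_1\|^2$, then*
$$\Gamma\asymp\mathbb E\gamma_2^\rho(\mathcal S)\asymp\psi\big(\min\{s\sqrt m/\rho,\,m\}\big).$$
2. *Suppose $\mathbb P(\|\xi_1\|>t\rho)=\min\{1,t^{-\beta}/m\}$ for $t>0$, where $0<\beta\le\beta_0<2$. Then, with constants depending only on $\beta_0$,*
$$\mathbb E\gamma_2^\rho(\mathcal S)\asymp1,\qquad\Gamma\asymp\Lambda+\sqrt{\min\{1/\beta,\log m\}}.$$

The first bound is free of the dimension. In the second case the noise is scaled so that, on average, one increment in the run exceeds $\rho$. The random walk model then underestimates the worst case by an unbounded factor, and heavier tails increase the discrepancy.

### 3.2 The accumulated gap on held-out data

When a checkpoint is selected by validation, the sample is independent of the trajectory and the mutual information term vanishes.

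**Corollary 2.** *Fix $R>0$. Consider all noisy convex descents with $\sigma\le4R$, all $[0,1]$-valued losses that are $(1/R)$-Lipschitz in $w$, and all data distributions. If $\mathcal E_n$ is computed from an i.i.d. sample independent of the run, then*
$$\sup\ \mathbb E\max_{k\le m}|\mathcal E_n(W_k)|\asymp\min\{1,\Lambda/\sqrt n\}.$$
*The lower bound is attained by noiseless gradient descent.*

The condition $\sigma\le4R$ holds for projected SGD with the standard step size $R/(G\sqrt m)$. The validation loss need not be convex or related to the training objective.

**Example 3 (Momentum).** The gain of a logarithm does not follow from convexity of the objective alone. Consider the heavy-ball recursion
$$w_{k+1}=w_k-Aw_k+\theta(w_k-w_{k-1}),\qquad\theta=1-1/m.$$
Let $A$ be diagonal with entries $1+\theta-2\sqrt\theta\cos\phi_j\in[0,1]$, where $\phi_j\in[0,\pi/4]$. One solution has coordinates $RD^{-1/2}\theta^{k/2}\cos(k\phi_j)$, and stays in the ball of radius $R$.

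Draw the $\phi_j$ independently and uniformly. For distinct positive multiples $k,k'\le m$ of $8$, we have $\mathbb E\|w_k-w_{k'}\|^2\ge R^2/4$. By Hoeffding's inequality, $\|w_k-w_{k'}\|^2\geq R^2/8$ except with probability $e^{-D/512}$. A union bound and (2) show that, for large $\kappa$, some choice of angles gives $\gamma_2^R\gtrsim\sqrt\kappa$.

## 4 Conclusion

We have determined how large the FT functional of perturbed gradient descent can be on a convex landscape. Under Gaussian noise, the gradient adds at most a constant factor to the random walk model. A large jump, or a distant start, can cost a further factor $\sqrt{\log\min\{D,\log m\}}$ in the unnormalized functional, and no more.

The lower bound is a worst case over objectives, and we have not optimized its constants. Our results also concern only the geometric term in the bound of Hodgkinson et al. On training data, the mutual information must still be controlled separately.

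## Appendix A. Proofs of the main results

We write $\mathbb E_0$ and $\mathbb P_0$ for conditioning on $\mathcal F_0$. Let $\mathcal G\subset\mathcal F_0$ be generated by the sorted list of the $a_k$, so that $\sigma$ and $M$ are $\mathcal G$-measurable. When $\sigma=0$ the trajectory is a single point, so we assume $\sigma>0$.

### A.1 Verification of Examples 1 and 2

In Example 1, the map $T=I-\eta\nabla f$ is nonexpansive and is the gradient of the convex function $\frac12\|\cdot\|^2-\eta f$. By Moreau (1965), every such map is the proximal map of a closed convex function $h$. Since $T0=0$, the origin minimizes $h$. Take $t_k=1$, and let $\mathcal F_k$ be generated by $a_1,\dots,a_m$ and $\xi_1,\dots,\xi_k$. Expanding the square gives (4) with
$$\delta=\frac{\langle\xi_k,TW_{k-1}-Tz\rangle}{\|W_{k-1}-z\|},$$
where $0/0=0$. This is conditionally centered by symmetry.

In Example 2, let $h=f-f(0)$ on $\Omega$ and $h=\infty$ elsewhere, and let $t_k=\eta_k$. Put $w=W_{k-1}$, $p=T_kz$, $g=\mathbb E[\hat g_k\mid\mathcal F_{k-1}]$ and $\xi=\eta_k(g-\hat g_k)$. Monotonicity of $\partial h$ gives $\langle\eta_kg,w-p\rangle\ge\langle z-p,w-p\rangle$. Since $p\in\Omega$,
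$$\begin{aligned}\|W_k-p\|^2&\le\|w-p\|^2-2\langle z-p,w-p\rangle+2\langle\xi,w-p\rangle+\eta_k^2G^2\\&=\|w-z\|^2+2\langle\xi,w-z\rangle+2\langle\xi,z-p\rangle-\|z-p\|^2+\eta_k^2G^2\\&\le\|w-z\|^2+2\langle\xi,w-z\rangle+\|\xi\|^2+\eta_k^2G^2.\end{aligned}$$
As $\|\xi\|\le2\eta_kG$, this implies (4).

### A.2 Proof of Theorem 1

Write $T_{s,k}=T_k\circ\dots\circ T_{s+1}$. A *noiseless orbit* is a sequence $z_j=T_{s,s+j}z_0$, $0\le j\le m-s$. Part (a) of the next lemma is classical (Brézis and Lions, 1978; Güler, 1991). Part (b) uses the standard trace bound on rank, as in Alon (2009).

**Lemma 1.** *Every noiseless orbit has the following properties.*

*(a) $\|z_j-z_{j-1}\|\le\|z_0\|/j$ for all $j\geq1$.*

*(b) For $0<\epsilon\le1$, it is covered by at most $10\kappa\epsilon^{-2}$ balls of radius $\epsilon\|z_0\|$.*

*Proof.* After relabeling we may take $s=0$. Let $g_j=(z_{j-1}-z_j)/t_j\in\partial h(z_j)$. For every $y$, the subgradient inequality gives
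$$\|z_j-y\|^2\le\|z_{j-1}-y\|^2-2t_j\big(h(z_j)-h(y)\big)-t_j^2\|g_j\|^2.\tag{6}$$
For $j\ge2$, taking $y=z_{j-1}$ gives $h(z_j)\le h(z_{j-1})-t_j\|g_j\|^2$, and monotonicity of $\partial h$ gives $\|g_j\|\le\|g_{j-1}\|$. Let $s_j=t_1+\dots+t_j$. These two facts and (6) with $y=0$ show that
$$\|z_j\|^2+2s_jh(z_j)+s_j^2\|g_j\|^2$$
is nonincreasing in $j\ge1$ and is at most $\|z_0\|^2$. Hence $\|z_j-z_{j-1}\|\le t_j\|z_0\|/s_j\le\|z_0\|/j$, which is (a).

For (b), measure lengths in units of $\|z_0\|$, so that the orbit has diameter at most $2$. Let $x_0=z_0$, and let $x_i$ be the first point after $x_{i-1}$ at distance more than $\epsilon$ from it. This produces $x_0,\dots,x_N$, whose $\epsilon$-balls cover the orbit. By (a), $N\le(1+\log m)/\epsilon$.

Since $h$ is nonincreasing along the orbit, (6) shows that
$$A_{il}:=\|x_{i-1}-x_l\|^2-\|x_i-x_l\|^2\ge0\qquad(1\le i\le l).$$
By telescoping, $\sum_{i\le l}A_{il}\le4$. Put $d_i=x_i-x_{i-1}$. For $i<l$ we have $2\langle d_i,d_l\rangle=A_{il}-A_{i,l-1}$, so for each $l$,
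$$\sum_{i<l}|\langle d_i,d_l\rangle|\le4.$$
The Gram matrix $V$ of the unit vectors $d_i/\|d_i\|$ has rank at most $D$ and entries in $[-1,1]$. Therefore
$$N^2=(\operatorname{tr}V)^2\le D\sum_{i,l}V_{il}^2\le DN(1+8\epsilon^{-2}).$$
The two bounds on $N$ give $N+1\le10\kappa\epsilon^{-2}$. ∎

Next we measure how far the run strays from an orbit. Define
$$\Delta(s,t)=\max_{s\le k\le t}\|W_k-T_{s,k}W_s\|,\qquad Q(s,t)=\sum_{s<k\le t}a_k^2,\qquad H=\max_k\|W_k\|.$$
Nonexpansiveness and (4) give, for $s\le u\le t$ and $k\geq1$,
$$\Delta(s,t)\le\Delta(s,u)+\Delta(u,t),\qquad\Delta(k-1,k)\le a_k.\tag{7}$$

**Lemma 2.** *For $\mathcal F_0$-measurable times $s\le t$, we have $\mathbb E_0\Delta(s,t)^4\le25\,Q(s,t)^2$. Moreover, $(\mathbb E_0H^4)^{1/4}\le3\sigma$.*

*Proof.* Let $y_k=\|W_k-T_{s,k}W_s\|$ and $Q=Q(s,t)$. By (4), $y_k^2\le Q+2Z_k$, where $Z_k=\sum_{s<j\le k}\delta_jy_{j-1}$ is a martingale. Thus $\mathbb E_0y_k^2\le Q$, and hence $\mathbb E_0Z_t^2\le Q^2$. By Doob's inequality, $\max_ky_k^2$ has $L^2$ norm at most $5Q$. The last claim follows from $H\le R+\Delta(0,m)$. ∎

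For $N\ge1$, let $e(N)$ be the least radius at which $\mathcal W$ can be covered by at most $N$ balls. Always $e(N)\le H$. The first covering estimate handles fine scales.

**Lemma 3.** *For all $N\geq1$, $\mathbb E_0\,e(N)\lesssim\sigma(\kappa/N)^{1/6}$.*

*Proof.* Fix $\epsilon\in(0,1]$ and set $z_0=W_0$. If $\|W_k-T_kz_{k-1}\|\le\epsilon\sigma$, let $z_k=T_kz_{k-1}$. Otherwise *restart* by setting $z_k=W_k$. In both cases,
$$\|W_k-z_k\|^2+\epsilon^2\sigma^2\mathbf 1\{\text{restart at }k\}\le\|W_k-T_kz_{k-1}\|^2.$$
Apply (4), take expectations and sum over $k$. The number $\nu$ of restarts then satisfies $\mathbb E_0\nu\le\epsilon^{-2}$, so $\mathbb P_0(\nu>\epsilon^{-4})\le\epsilon^2$.

The points $z_k$ lie on $\nu+1$ orbits, each started at norm at most $H$. If $\nu\le\epsilon^{-4}$, Lemma 1(b) covers $\mathcal W$ by at most $20\kappa\epsilon^{-6}$ balls of radius $\epsilon(\sigma+H)$. On the complementary event, use $e(N)\le H$ and the Cauchy–Schwarz inequality. With Lemma 2, this gives
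$$\mathbb E_0\,e(20\kappa\epsilon^{-6})\le7\epsilon\sigma.$$
This proves the claim for $N\ge20\kappa$. For smaller $N$ it follows from $\mathbb E_0H\le3\sigma$. ∎

The second estimate removes $\kappa$ at scales above $M$.

**Lemma 4.** *If the envelope is exchangeable, then $\mathbb E[e(N)\mid\mathcal G]\le2M+K\sigma N^{-1/24}$ for all $N\geq1$.*

*Proof.* For bounded $N$ we can use $e(N)\le H$. It therefore suffices to prove, for integers $J\ge1$, that
$$\mathbb E[e(J^2+1)\mid\mathcal G]\le2M+K\sigma J^{-1/12}.$$
The left side vanishes if $J\ge m$, so assume $J<m$.

Let $L=\lceil m/J\rceil\le2m/J$. For $i\ge0$ with $iL<m$, consider the *window* $I_i=(iL,\min\{(i+2)L,m\}]$, and let $\Delta_i$ be the value of $\Delta$ on it. There are at most $J$ windows, and each time lies in at most two.

If $k\le L$, then $\|W_k\|\le R+\Delta_0$. Every later $k$ lies in $((i+1)L,(i+2)L]$ for some $i$, and then $W_k$ is within $\Delta_i$ of $T_{iL,k}W_{iL}$. By Lemma 1(a), for each $i$ these orbit points form a polygonal line with at most $L$ steps, each of length at most $H/L$. Such a line is covered by $J$ balls of radius $H/J$. Hence
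$$e(J^2+1)\le R+\max_i\Delta_i+H/J.\tag{8}$$

Given $\mathcal G$, the entries of the envelope are in uniformly random order. Two given entries share a window with probability at most $4L/(m-1)\le16/J$. Call an entry *large* if it exceeds $\sigma J^{-1/6}$. There are at most $J^{1/3}$ large entries. Thus the event $F\in\mathcal F_0$ that no window contains two of them satisfies $\mathbb P(F^c\mid\mathcal G)\le8J^{-1/3}$.

Let $Q_i$ be the sum of $a_k^2$ over the entries in $I_i$ that are not large. Expanding the squares,
$$\mathbb E\Big[\sum_iQ_i^2\,\Big|\,\mathcal G\Big]\le2\sigma^4J^{-1/3}+32\sigma^4J^{-1}.\tag{9}$$
On $F$, split each window at its large entry, if it has one. By (7), $\Delta_i\le M+\Delta_i'+\Delta_i''$, where $\Delta_i'$ and $\Delta_i''$ belong to the two remaining, possibly empty, intervals. Bounding a maximum by an $\ell^4$ norm and applying Lemma 2, we obtain on $F$
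$$\mathbb E_0\max_i\Delta_i\le M+2\Big(25\sum_iQ_i^2\Big)^{1/4}.$$
Insert this in (8), and use (9), Jensen's inequality and $R\le M$. On $F^c$, use $\mathbb E_0\,e(J^2+1)\le3\sigma$. ∎

*Proof of Theorem 1.* Let $n_0=1$ and $n_j=2^{2^j}$ for $j\ge1$. If $r>e(n_j)$, then $N_r(\mathcal W)\le n_j$. Consequently
$$\mathcal J(\mathcal W)\lesssim\sum_{j\ge0}2^{j/2}\min\{1,e(n_j)/\rho\}.$$
For an exchangeable envelope, use Lemma 4 when $n_j<\kappa^2$ and Lemma 3 otherwise. This gives
$$\mathbb E[e(n_j)\mid\mathcal G]\le2M\,\mathbf 1\{n_j<\kappa^2\}+K\sigma n_j^{-1/24}.$$
Now
$$\sum_{j:\,n_j<\kappa^2}2^{j/2}\lesssim\Lambda,\qquad\sum_{j\ge0}2^{j/2}\min\{1,xn_j^{-1/24}\}\lesssim\psi(x)\quad(x\ge0).$$
By Jensen's inequality,
$$\mathbb E[\mathcal J(\mathcal W)\mid\mathcal G]\lesssim\psi(\sigma/\rho)+\Lambda\min\{1,M/\rho\}.$$
Also $\mathcal J(\mathcal W)\le\sqrt{\log(m+1)}\le\psi(m)$. Thus $\mathbb E\mathcal J(\mathcal W)\lesssim\mathbb E\Phi(\sigma,M)$, and (1) gives the claim. For a general envelope, replace Lemma 4 by $\mathbb E_0\,e(N)\le3\sigma$. ∎

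**Remark 1.** If $f$ in (5) is quadratic or zero, each eigencoordinate of a noiseless orbit moves monotonically toward zero. In the proof of Lemma 1(b) we then have $\sum_i\|d_i\|^2\le\|z_0\|^2$, so $\kappa$ may be replaced by $1$. Hence $\mathbb E\mathcal J(\mathcal W)\lesssim\mathbb E\psi(\min\{\sigma/\rho,m\})$.

### A.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound we may take $\eta=1$, by rescaling $f$. We first construct the objective responsible for $\Lambda$.

**Lemma 5.** *Let $2\le N<D$, and let $\Pi$ be the projection that deletes a given set of $N$ coordinates. There are a convex $f$, minimized at $0$ and with $1$-Lipschitz gradient, and times $k_1<\dots<k_N\le e^{KN^3}$, such that $T=I-\nabla f$ satisfies*
$$\|T^{k_i}w-T^{k_j}w\|\ge\frac12\|\Pi w\|-\frac{\|w\|}{100N}\qquad\text{for all }w\in\mathbb R^D\text{ and }i\ne j.$$

*Proof.* Write $w=(w^{(0)},w^{(1)},\dots,w^{(N)})$, where $w^{(0)}=\Pi w$ and the other blocks are scalars. Let $q=3N$ and $\phi_l=\frac\pi2(1-l/q)$. For $1\le i\le N$ and $0\le l\le q$, let $C_{i,l}$ be the closed convex cone defined by
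$$w^{(1)},\dots,w^{(N)}\ge0,\qquad w^{(j)}=0\ \ (j<i-1),\qquad\|w^{(i-1)}\|\cos\phi_l\le w^{(i)}\sin\phi_l.$$
These cones decrease with $l$, and $C_{i,q}=C_{i+1,0}$. List them without repetition as $C_1\supset\dots\supset C_p$, where $p=Nq+1$. Let $P_j$ be the projection onto $C_j$.

*Successive projections.* The map $P_1$ leaves $w^{(0)}$ unchanged. Projecting a point of $C_{i,l-1}$ onto $C_{i,l}$ changes only the pair of blocks $(i-1,i)$. This pair lies within angle $\pi/(2q)$ of its target cone, so it keeps at least a fraction $\cos(\pi/(2q))$ of its norm. At $l=q$, all of that norm lies in block $i$.

Put $u_i=P_{iq+1}\cdots P_1w$. Its blocks $0,\dots,i-1$ vanish, and by induction
$$u_i^{(i)}\ge\cos^{Nq}\Big(\frac\pi{2q}\Big)\|\Pi w\|\ge\Big(1-\frac{\pi^2N}{8q}\Big)\|\Pi w\|\ge\frac12\|\Pi w\|.$$
For $j>i$, block $i$ of $u_j$ vanishes. Therefore $\|u_i-u_j\|\ge\frac12\|\Pi w\|$.

*Simulation by gradient descent.* Let $b=600pN$, and define
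$$f(w)=\frac12\sum_{j=1}^pb^{-2j}\operatorname{dist}(w,C_j)^2,\qquad\nabla f=\sum_{j=1}^pb^{-2j}(I-P_j).$$
This function is convex and minimized at $0$, its gradient is $1$-Lipschitz, and $T$ is nonexpansive.

Let $x\in C_{j-1}$, with $C_0=\mathbb R^D$, and put
$$x_k=P_jx+(1-b^{-2j})^k(x-P_jx).$$
These points lie on the segment from $x$ to $P_jx$. Hence $x_k\in C_{j-1}$, $P_jx_k=P_jx$ and $\|x_k\|\le\|x\|$. At $x_k$, the terms of $\nabla f$ with index below $j$ vanish, and the $j$th term equals $x_k-x_{k+1}$. The remaining terms give
$$\|Tx_k-x_{k+1}\|\le2b^{-2j-2}\|x\|.$$
By nonexpansiveness these errors at most add. Over $b^{2j+1}$ steps,
$$\|T^{b^{2j+1}}x-P_jx\|\le(2/b+e^{-b})\|x\|\le3\|x\|/b.$$

Let $k_i=\sum_{j=1}^{iq+1}b^{2j+1}$. Applying the last bound to each point $P_{j-1}\cdots P_1w$, and using nonexpansiveness again,
$$\|T^{k_i}w-u_i\|\le\frac{3p\|w\|}b=\frac{\|w\|}{200N}.$$
Finally, $k_N\le2b^{2p+1}\le e^{KN^3}$. ∎

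*Proof of the lower bound in Theorem 2.* Let $L=\lfloor\sqrt m\rfloor$, $m_0=10^{24}$ and $N=\lfloor c\kappa^{1/3}\rfloor$. Choose $c$ small and then a constant $\kappa_0$ large, so that $\kappa\ge\kappa_0$ implies
$$m\ge m_0,\qquad2\le N\le\min\{D/2,m^{1/16}\},\qquad k_N\le L,\qquad\sqrt{\log N}\asymp\Lambda.$$

We use the objectives $f_0=0$ and $f_1=\|\cdot\|^2/(2L)$. If $\kappa\ge\kappa_0$, we add two objectives from Lemma 5, built on disjoint sets of $N$ coordinates. Run all of them with the same noise and the same start, where $\|W_0\|=R$. Let $\bar\gamma$ be the largest of their normalized FT functionals. Since $\mathbb E\bar\gamma\le4\Gamma$, it suffices to prove
$$\mathbb E[\bar\gamma\mid\mathcal G]\gtrsim\Phi(\sigma,M).$$

All probabilities below are conditional on $\mathcal G$. Write $\xi_k=\varepsilon_kv_k$, where the $v_k$ are i.i.d. copies of $\xi_1$ and the $\varepsilon_k$ are independent uniform signs. Set $v_0=W_0$. Let $\tau=0$ if $M=R$. Otherwise, choose $\tau$ uniformly among the indices with $\|v_\tau\|=M$. We include $\tau$ and all the $v_k$ in $\mathcal F_0$.

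We record two observations. First, $\max_\pm\|x\pm v\|\ge\|v\|$ for all $x,v$. Averaging over the sign at time $\tau$ shows that, for each run and each orthogonal projection $\Pi$,
$$\mathbb P_0\big(\|\Pi W_\tau\|\ge\|\Pi v_\tau\|\big)\ge1/2.\tag{10}$$
This is trivial when $\tau=0$.

Second, suppose $m\ge m_0$ and $\sigma\le m^{1/16}M$. Then, with probability at least $19/20$, all the runs satisfy
$$\tau+L\le m\quad\text{and}\quad\Delta(\tau,\tau+L)\le m^{-1/8}M.\tag{11}$$
Indeed, exchangeability gives $\mathbb P(\tau+L>m)\le m^{-1/2}$ and
$$\mathbb E\big[Q(\tau,\tau+L);\ \tau+L\le m\big]\le\frac{\sigma^2L}{m-1}\le2m^{-3/8}M^2.$$
Lemma 2 gives $\mathbb E_0\Delta^2\le5Q$. By Markov's inequality, the total failure probability is at most $m^{-1/2}+40m^{-1/8}\le1/20$.

*Step 1: $\mathbb E[\bar\gamma\mid\mathcal G]\gtrsim\min\{1,\sigma/\rho\}$.* Let $Q=Q(0,m)$ and $S=\sum_k\xi_k$. Then $\mathbb E_0\|S\|^2=Q$ and $\mathbb E_0\|S\|^4\le3Q^2$. By the Paley–Zygmund inequality,
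$$\mathbb P_0(\|S\|^2\ge Q/2)\ge1/12.\tag{12}$$
If $Q\ge\sigma^2/2$, apply (2) to the ends of the run on $f_0$.

Otherwise $R\ge\sigma/\sqrt2$. For the run on $f_1$, the vector $W_L-W_0$ is a symmetric perturbation of $-(1-(1-1/L)^L)W_0$. It therefore has norm at least $R/2$ with probability at least $1/2$, and (2) applies again.

*Step 2: $\mathbb E[\bar\gamma\mid\mathcal G]\gtrsim\psi(A)$, where $A=\min\{\sigma/\rho,m\}$.* If $A<m_0$, this follows from Step 1. Otherwise let $B=A^{1/16}$, and note that $\psi(B/2)\asymp\psi(A)$.

Suppose $M\le\sigma/B$. Then $Q\ge\sigma^2/2$. By (12), with probability at least $1/12$ the run on $f_0$ moves a distance $\sigma/2$ in steps of length at most $\sigma/B$. Since $\sigma/B\ge\rho$, (3) gives the claim.

Suppose instead that $M>\sigma/B$, and consider the run on $f_1$. With probability at least $1/3$, both (11) and $\|W_\tau\|\ge M$ hold. For the next $L$ steps, the run then stays within $m^{-1/8}\|W_\tau\|$ of the orbit $(1-1/L)^kW_\tau$. It thus moves a distance at least $\|W_\tau\|/2$, in steps of length at most
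$$3m^{-1/8}\|W_\tau\|\le\|W_\tau\|/B.$$
Since $\|W_\tau\|/B\ge\sigma/B^2\ge\rho$, (3) gives the claim again.

*Step 3: $\mathbb E[\bar\gamma\mid\mathcal G]\gtrsim\Lambda\min\{1,M/\rho\}$.* If $\kappa<\kappa_0$, this follows from Step 1. If $\kappa\geq\kappa_0$ and $\sigma>NM$, it follows from Step 2, because
$$\psi(A)\ge\psi\big(N\min\{1,M/\rho\}\big)\ge\psi(N)\min\{1,M/\rho\}.$$

In the remaining case, $\sigma\le NM\le m^{1/16}M$. The two projections from Lemma 5 delete disjoint coordinates, so one of them satisfies $\|\Pi v_\tau\|\ge M/\sqrt2$. This choice is $\mathcal F_0$-measurable, and we consider the corresponding run.

By Lemma 2, $\mathbb P_0(H>10\sigma)\le1/100$. Together with (10), this shows that with probability at least $1/3$ we have (11), $\|\Pi W_\tau\|\ge M/\sqrt2$ and $\|W_\tau\|\le10NM$. On that event, Lemma 5 shows that the iterates $W_{\tau+k_1},\dots,W_{\tau+k_N}$ are at mutual distances at least
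$$\frac M{2\sqrt2}-\frac M{10}-2m^{-1/8}M\ge\frac M5.$$
Now (2) proves Step 3. Adding Steps 2 and 3 completes the proof. ∎

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For part 1, let $x=s\sqrt m/\rho$. Jensen's inequality bounds the first term of $\mathbb E\Phi$ by $\psi(\min\{x,m\})$. A centered Gaussian vector satisfies $\mathbb E\|\xi_1\|^4\le3s^4$, so $\mathbb EM^4\le3ms^4$. Since $\Lambda\lesssim\psi(m^{1/4})$, the second term is at most a constant times
$$\psi(m^{1/4})\min\{1,xm^{-1/4}\}\le\psi\big(\min\{x,m^{1/4}\}\big).$$
Hence $\Gamma\lesssim\psi(\min\{x,m\})$.

Conversely, $S=\sum_k\xi_k$ is Gaussian, and the Paley–Zygmund inequality gives $\mathbb P(\|S\|^2\ge ms^2/2)\ge1/12$. Also $\mathbb P(M>3m^{1/4}s)\le1/27$. Applying (3) with $u=\max\{\rho,3m^{1/4}s\}$,
$$\Gamma\ge\mathbb E\gamma_2^\rho(\mathcal S)\gtrsim\psi\big(\min\{x,m^{1/4}\}\big)\gtrsim\psi(\min\{x,m\}).$$

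For part 2, constants may depend on $\beta_0$. Integrating the tail gives
$$\mathbb P(\sigma>t\rho)\le m\,\mathbb E\min\Big\{1,\frac{\|\xi_1\|^2}{t^2\rho^2}\Big\}\le\frac{2t^{-\beta}}{2-\beta}.\tag{13}$$
Thus $\mathbb E\log(1+\sigma^2/\rho^2)\lesssim1/\beta$. On the other hand, $M>e^{1/\beta}\rho$ with probability at least $1-e^{-1/e}$. By Theorem 2, these two facts give the stated order of $\Gamma$. By (2), the second also gives $\mathbb E\gamma_2^\rho(\mathcal S)\gtrsim1$.

Finally, let $\mathcal S'$ be the walk in which every step longer than $\rho$ is replaced by zero. Remark 1 and the second inequality in (13) at $t=1$ give $\mathbb E\mathcal J(\mathcal S')\lesssim1$. The number $\nu$ of replaced steps has mean one, and $\mathcal S$ lies in $1+\nu$ translates of $\mathcal S'$. Therefore
$$\mathbb E\mathcal J(\mathcal S)\le\mathbb E\mathcal J(\mathcal S')+\mathbb E\sqrt{\log(1+\nu)}\lesssim1,$$
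and (1) finishes the proof. ∎

*Proof of Corollary 2.* Condition on the run. By Hoeffding's inequality, $\sqrt n\,\mathcal E_n$ has sub-Gaussian increments for the metric $\min\{1,\|w-w'\|/R\}$, and $\mathbb E|\mathcal E_n(W_0)|\le n^{-1/2}$. The generic chaining bound (Talagrand, 2014, Chapter 2) and Theorem 1 give
$$\mathbb E\max_k|\mathcal E_n(W_k)|\lesssim\frac{1+\mathbb E\gamma_2^R(\mathcal W)}{\sqrt n}\lesssim\frac\Lambda{\sqrt n}.$$
The gap is also at most $1$.

For the lower bound, suppose $\kappa\ge\kappa_0$ and take $N$ as in Section A.3. Run noiseless gradient descent on the objective of Lemma 5, from a point with $\|\Pi W_0\|=\|W_0\|=R$. It visits points $w_1,\dots,w_N$ at mutual distances at least $R/3$. If $\kappa<\kappa_0$, take $N=1$ and $w_1=W_0$.

Let $X$ be uniform on $\{0,1\}^N$, and define
$$\ell(w,X)=\max_iX^{(i)}\Big(\frac16-\frac{\|w-w_i\|}R\Big)_+.$$
This loss is admissible, and the variables $12n\,\mathcal E_n(w_i)$ are independent sums of $n$ uniform signs.

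Split such a sum into $j\le n$ blocks of length at least $n/(2j)$. By (12) and symmetry, each block sum is at least $\frac12\sqrt{n/j}$ with probability at least $1/24$. The whole sum is therefore at least $\frac12\sqrt{nj}$ with probability at least $24^{-j}$.

Take $j=\min\{n,\max\{1,\lfloor\log_{24}N\rfloor\}\}$. With probability at least $1/24$, one of the $N$ sums reaches this level. Hence
$$\mathbb E\max_k|\mathcal E_n(W_k)|\gtrsim\sqrt{j/n}\asymp\min\{1,\Lambda/\sqrt n\}.\qquad∎$$
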